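# Bubble Testing and Tagging under Recurrent Collapse: The Exact Limiting Power of the SADF and GSADF Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sup and generalized sup Dickey–Fuller tests (SADF and GSADF) were introduced to detect bubbles that collapse and restart at random, yet their power against such bubbles has been assessed by simulation. This paper derives its limit for the stochastic nonlinear autoregressive (SNAR) model, the Blanchard–Watson model, their mildly explosive versions, and the model of Evans. When the minimum window is a fixed fraction of the sample, both tests are inconsistent. If the tail index of the bubble is below two, as it is for rational bubbles, the power stays away from zero and one. Its limit does not depend on the significance level, and for SADF it is given by an explicit series. The number of tagged bubbles remains bounded in probability. We also find the window lengths that are necessary and sufficient for consistency of GSADF. With short windows, GSADF detects a bubble hidden in a random walk within a logarithmic factor of the smallest detectable height.

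## 1 Introduction

A speculative bubble grows explosively, so it is natural to look for one with a unit root test (Diba and Grossman, 1988). Evans (1991) showed by simulation that this fails for a bubble that collapses from time to time, because the collapses make the series look stationary. The standard response is to compute the test recursively. Phillips, Wu and Yu (2011) maximize the Dickey–Fuller statistic over expanding windows, which gives SADF. Phillips, Shi and Yu (2015a,b) also let the starting date move, which gives GSADF. Both procedures are widely used to detect and date bubbles; see Skrobotov (2023) for a review.

The theory of these procedures concerns a different alternative from that of Evans. Phillips, Shi and Yu (2015b) prove consistency for finitely many explosive episodes, each occupying a deterministic fraction of the sample, and Harvey, Leybourne and Sollis (2015) obtain local power in a similar setting. For random and recurrent collapses the evidence comes from simulation; see, for example, Phillips, Wu and Yu (2011), Homm and Breitung (2012), Phillips, Shi and Yu (2015a), and Monschang and Wilfling (2021). The closest analytical result that we know is due to Johansen and Lange (2013). They prove that, in the infinite-variance model of Blanchard and Watson (1982), the full-sample least squares coefficient converges to the reciprocal of the explosive root. This explains the failure of the full-sample test, but does not say whether recursion repairs it.

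Yang, Li and Zhang (2024) point out this gap between deterministic episodes and stationary bubble mechanisms. They propose the SNAR model

$$y_t=s_t\phi|y_{t-1}|+\varepsilon_t,\tag{1}$$

where $\{\varepsilon_t\}$ and $\{s_t\}$ are independent i.i.d. sequences and $\mathbb P(s_t=1)=p=1-\mathbb P(s_t=0)$. They analyze their own tagging rules through the excursions between collapses. We use these excursions to find what the recursive tests do under (1) and under the models of Blanchard and Watson and of Evans.

The paper makes four contributions.

First, we obtain the limiting power of both tests when the minimum window is a fraction $r_0$ of the sample. In model (1) with $p\phi^2>1$, a bubble is tagged in the limit exactly when its squared height exceeds $\phi$ times the sum of the squared heights of the earlier bubbles in the window. The critical value plays no role, and neither test is consistent. Inconsistency also holds in the model of Evans, and in the presence of a random walk fundamental.

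Second, we evaluate the limiting power of SADF as an explicit series. In model (1) it is at most $1-r_0$, however explosive the bubble is. The miss probability of GSADF is positive but exponentially small in $1/r_0$, which quantifies its advantage.

Third, we give a necessary and sufficient condition on the minimum window for consistency of GSADF. Short windows make the test optimal up to a logarithmic factor.

Fourth, we show that the usual dating rules tag only $O_p(1)$ bubbles. We compute the mean of the limiting number, and the age at which a bubble is tagged.

Section 2 describes the bubble cycles. Section 3 derives the limiting power, Section 4 treats the minimum window, and Section 5 treats tagging. Section 6 gives a numerical example and Section 7 concludes. The proofs are in the Appendix.

## 2 Probabilistic Properties of the Bubble Cycles

Throughout, $0<p<1$ and $\{y_t\}$ is the stationary version of one of three models. Each has an index $\alpha>0$, and we write $\beta=\alpha/2$.

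**Model I.** The recursion is (1), or the Blanchard–Watson recursion $y_t=s_t\phi y_{t-1}+\varepsilon_t$, with fixed $\phi>1$. The index solves $p\phi^\alpha=1$. The innovation has a positive density on $\mathbb R$, and $\mathbb E|\varepsilon_t|^{\max(2,\alpha)}<\infty$.

**Model II.** The recursion is as in Model I, with $\varepsilon_t\sim\mathcal N(0,1)$, $\phi=\phi_n\downarrow1$, $n(\phi_n-1)\to\infty$, and $p=\phi_n^{-\alpha}$ for a fixed $\alpha\in(0,2)$. The bubbles are mildly explosive, and their mean duration may diverge at any rate $o(n)$.

**Model III** (Evans, 1991). For $R>1$ and $0<\zeta<Rb$,

$$y_t=\begin{cases}Ry_{t-1}u_t,&y_{t-1}\le b,\\ \{\zeta+s_t(Ry_{t-1}-\zeta)/p\}u_t,&y_{t-1}>b.\end{cases}$$

The $\log u_t$ are i.i.d. $\mathcal N(-\varsigma^2/2,\varsigma^2)$ and independent of $\{s_t\}$, with $0<\varsigma^2<2\log R$. The index is the root $\alpha\in(0,1)$ of $p\,\mathbb E(Ru_t/p)^\alpha=1$.

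In Model I, $\alpha<2$ means $p\phi^2>1$. A rational bubble has $p\phi>1$ and hence $\alpha<1$, as Lux and Sornette (2002) observe.

A *collapse* occurs at $t$ if $s_t=0$ and, in Model III, also $y_{t-1}>b$. A *cycle* $(z_0,\dots,z_K)$ is the path from one collapse date to the date before the next. Its length is $\tau=K+1$. The cycle containing time $0$ has number $0$, and cycles $1,2,\dots$ are i.i.d. With $z_{-1}=0$ and $\Delta z_j=z_j-z_{j-1}$, define

$$g_k=z_k^2-\sum_{j\le k}(\Delta z_j)^2,\qquad G=\sup_{k\le K}g_k,\qquad Q=\sum_{j\le K}(\Delta z_j)^2+z_K^2 .$$

Then $G\ge0$ and $\max_kz_k^2\le G+Q$. We shall see that $G$ is the most evidence a cycle supplies while it lasts, and $Q$ is the evidence it removes once it has collapsed.

Let $N=n/\mathbb E\tau$ and $a_n=\sigma N^{1/\alpha}$. Here $\sigma=(1-\phi^{-2})^{-1/2}$ in Models I and II, and $\sigma=1$ in Model III. If $\alpha<2$, then $a_n/\sqrt n\to\infty$.

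In Models I and II we continue $z_k$ to all $k\ge0$ by suppressing collapses. Then $K$ is independent of $\{z_k\}$ and $\mathbb P(K\ge k)=p^k$. Put $Z=\lim_k\phi^{-k}|z_k|/\sigma$. For $\theta>0$, let $\mu_{\beta,\theta}$ be the image of $\beta q^{-\beta-1}dq$ on $(0,\infty)$ under $q\mapsto(q/\theta,q)$.

**Theorem 1.** *Let $\alpha<2$. There is a constant $C$ such that*

$$N\,\mathbb P(G+Q>a_n^2x)\le Cx^{-\beta}\quad\text{for all }x>0\text{ and all }n.\tag{2}$$

*Moreover, the vague convergence*

$$N\,\mathbb P\{a_n^{-2}(G,Q)\in\cdot\}\to\mu\quad\text{on }[0,\infty)^2\setminus\{0\}\tag{3}$$

*holds as follows, with coordinates denoted by $(g,q)$.*

*(i) In Model I it holds along each subsequence on which the fractional part of $\log N/\log(1/p)$ has a limit $\omega$. The measure $\mu$ is carried by the line $q=\phi g$, and*

$$\mu(q>x)=(1-p)\sum_{k\in\mathbb Z}p^{k-\omega}\,\mathbb P\Big(\frac{2\phi}{1+\phi}Z^2\phi^{2(k-\omega)}>x\Big).$$

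*(ii) In Model II it holds along the full sequence, and $\mu$ is a positive multiple of $\mu_{\beta,1}$.*

*(iii) In Model III it holds along the full sequence, and $\mu$ is a positive multiple of*

$$\int_0^\infty\mathbb P\{v(G^*,Q^*)\in\cdot\}\,\beta v^{-\beta-1}dv.$$

*Here $(G^*,Q^*)$ is the value of $(G,Q)$ for the path $\dots,(M_1^*M_2^*)^{-1},(M_1^*)^{-1},1$. The $\log M_j^*$ are i.i.d. normal with mean $\log(R/p)+(\alpha-1/2)\varsigma^2$ and variance $\varsigma^2$.*

*In all cases $\mu(q>0)=\infty$, and $\mu(g>x)>0$ for every $x$.*

## 3 Limiting Power of the Recursive Tests

### 3.1 A Poisson Limit

We observe $x_t=f_t+y_t$ for $0\le t\le n$, where $f_t$ is the fundamental component. Let $\mathrm{DF}_{l,t}$ be the $t$-ratio of the slope when $\Delta x_j$ is regressed on $(1,x_{j-1})$ over $l<j\le t$. Given a minimum window $m=m_n$, put

$$\mathrm{SADF}=\max_{m\le t\le n}\mathrm{DF}_{0,t},\qquad \mathrm{BSADF}_t=\max_{0\le l\le t-m}\mathrm{DF}_{l,t},\qquad \mathrm{GSADF}=\max_{m\le t\le n}\mathrm{BSADF}_t .$$

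Let $c_n$ be the critical value. The *forward rule* tags a date $t\in[m,n]$ if $\mathrm{DF}_{0,t}>c_n$, and the *backward rule* tags it if $\mathrm{BSADF}_t>c_n$. Let $J_n^F$ and $J_n^B$ count the cycles containing a date tagged by the respective rule. SADF rejects exactly when $J_n^F\ge1$, and GSADF rejects exactly when $J_n^B\ge1$.

**Assumption 1.** $\max_{t\le n}|f_t-f_0|=o_p(a_n)$ and $\sum_{t=1}^n(\Delta f_t)^2=o_p(a_n^2)$.

The fundamental may depend on the bubble. For $\alpha<2$, Assumption 1 covers every martingale whose increments have bounded variances. In Models I and III with $\alpha<1$, it covers every process with $\sup_t\mathbb E|\Delta f_t|<\infty$, so linear trends are allowed.

Let $\{(r_i,g_i,q_i)\}$ be a Poisson process with intensity $dr\times\mu$, $r>0$, and let $S(r)=\sum_{r_i\le r}q_i$. Define

$$J^F=\#\{i:\ r_0<r_i<1,\ g_i>S(r_i-)\},$$
$$J^B=\#\{i:\ r_0<r_i<1,\ g_i>S(r_i-)-S(r_i-r_0)\}.$$

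**Theorem 2.** *Consider any of Models I–III with $\alpha<2$. Suppose that Assumption 1 holds, $m/n\to r_0\in(0,1)$ and $c_n=O_p(1)$. Along any subsequence on which (3) holds,*

$$(J_n^F,J_n^B)\xrightarrow{d}(J^F,J^B).$$

*Along the full sequence, $J_n^B=O_p(1)$ and*

$$0<\liminf_n\mathbb P(\mathrm{SADF}>c_n)\le\limsup_n\mathbb P(\mathrm{GSADF}>c_n)<1.$$

*In Models I and II, $\limsup_n\mathbb P(\mathrm{SADF}>c_n)\le1-r_0$.*

**Remark 1.** The theorem covers the choice $m/n=0.1$ of Phillips, Wu and Yu (2011) and the rule $m/n=0.01+1.8/\sqrt n$ of Phillips, Shi and Yu (2015a). Recursion thus answers the objection of Evans only in part. It gives positive limiting power, but no fixed significance level gives power one.

### 3.2 An Explicit Formula

Call $\mu$ *homogeneous* if $\mu(vA)=v^{-\beta}\mu(A)$ for all $v>0$. This holds in Models II and III and for $\mu_{\beta,\theta}$. Multiplying such a measure by a constant only rescales the marks $(g_i,q_i)$, so we may normalize it by $\mu(q>1)=1$. With $\mathrm B$ the beta function, put

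$$\lambda=\frac{\sin\pi\beta}{\pi\beta}\,\mu(g>1),\qquad d_k=1+\frac{\sin\pi\beta}{\pi}\,\mathrm B(\beta,k\beta)\int_{g>1}(1+q)^{-k\beta}\,d\mu .$$

For $\mu_{\beta,\theta}$ we have $\mu(g>1)=\theta^{-\beta}$, and the integral equals $\int_\theta^\infty(1+q)^{-k\beta}\beta q^{-\beta-1}dq$.

**Theorem 3.** *Let $\mu$ be the limit in Model II or III, or any $\mu_{\beta,\theta}$ with $\beta<1$. For every $r_0\in(0,1)$, the limiting power $\Pi(r_0)=\mathbb P(J^F\ge1)$ of SADF is*

$$\Pi(r_0)=\lambda\sum_{j=1}^\infty\frac{(1-r_0)^j}{j}\sum_{k=1}^j(-1)^{k-1}\binom jk\,d_1\cdots d_{k-1},\tag{4}$$

*where an empty product is one. For GSADF,*

$$\mathbb P(J^B=0)\le\{1-\Pi(1/2)\}^{\lfloor1/(2r_0)\rfloor}.$$

In Model I the limit may depend on $\omega$, because durations are integers. The next result bounds this effect.

**Proposition 1.** *In Model I with $\alpha<2$, there is a $\rho\in[1,\phi^2]$, free of $\omega$, with the following property. Each of $J^F$ and $J^B$ is stochastically larger than its counterpart for $\mu_{\beta,\phi\rho}$, and stochastically smaller than its counterpart for $\mu_{\beta,\phi/\rho}$. For centered normal innovations and $\phi\le2$,*

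$$\log\rho\le12\exp\{-\pi^2/(2\log\phi)\}.$$

The bound is below $10^{-10}$ when $\phi\le1.2$. For such Gaussian SNAR models, (4) with $\mu=\mu_{\beta,\phi}$ is therefore the limiting power for practical purposes.

Adding lags does not change the limit.

**Proposition 2.** *In Model I with $\alpha<2$, add a fixed number $d$ of lagged differences to every regression, with $x_{-d},\dots,x_{-1}$ observed. If $\sum_{t=-d}^n(f_t-f_0)^2=o_p(a_n^2)$, then Theorem 2 holds with the same limit.*

A finite-variance random walk without drift satisfies this condition when $\alpha<1$.

## 4 Choice of the Minimum Window

Define the threshold $m_n^*$ and the function $v$ by

$$\big(m_n^*,\,v(m)\big)=\begin{cases}(n,\ m^{2/\alpha}),&\alpha<2,\\ (n/\log n,\ m\log m),&\alpha=2,\\ (n^{2/\alpha},\ m),&\alpha>2.\end{cases}$$

The quadratic variation of $y$ in a typical window has order $v(m)$. The condition $m=o(m_n^*)$ is equivalent to $v(m)=o(n^{2/\alpha})$.

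**Theorem 4.** *Consider Model I, with any $\alpha$, or Model III. Let $f_t$ be constant, $m/\log n\to\infty$ and $0\le c_n=o(\sqrt m)$. Then*

$$\mathbb P(\mathrm{GSADF}>c_n)\to1\quad\text{if and only if}\quad m=o(m_n^*).$$

*If $m/m_n^*\to\infty$, the probability tends to zero.*

In particular, if $p\phi^2\le1$ and $m/n\to r_0>0$, both tests have limiting power zero although $\phi>1$.

To compare GSADF with all other tests, we hide a small bubble in a random walk. Let

$$x_t=f_t+\delta_ny_t,\qquad f_t=e_0+\dots+e_t,$$

where $\delta_n\ge0$ and the $e_j$ are i.i.d. $\mathcal N(0,1)$ and independent of $\{y_t\}$. The null hypothesis is $\delta_n=0$. The tallest bubble in the sample has height of order $h_n=\delta_nn^{1/\alpha}$.

**Theorem 5.** *Consider Model I with $\alpha<2$, or Model III.*

*(i) If $h_n\to0$, the difference between the power and the size of any test tends to zero.*

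*(ii) Let $m/\log n\to\infty$ and $m=o(n)$. The exact critical value of GSADF at a fixed level is at most $C\sqrt{\log n}$ for large $n$. The power of this test tends to one if $h_n/\sqrt{m\log n}\to\infty$.*

*(iii) If $m/n\to r_0\in(0,1)$ and $h_n=o(\sqrt n)$, then SADF and GSADF differ by $o_p(1)$ from their values computed from $\{f_t\}$ alone.*

**Remark 2.** With $m=\lceil(\log n)^2\rceil$, GSADF detects heights $h_n\gg(\log n)^{3/2}$ without knowledge of the bubble parameters. With the usual window it cannot see heights of smaller order than $\sqrt n$. Astill, Harvey, Leybourne and Taylor (2017) use short windows, with other statistics, for a single bubble at the end of the sample.

## 5 Bubble Tagging

In Models I and III, for $0<\gamma<1/\alpha$, the number of cycles taller than $n^\gamma$ has order $n^{1-\alpha\gamma}$. When $\alpha<2$, a diverging number of bubbles therefore exceed the whole range of a random walk fundamental. By Theorem 2, only $O_p(1)$ of them are tagged.

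**Proposition 3.** *For $\mu$ as in Theorem 3,*

$$\mathbb EJ^F=\lambda\log(1/r_0),\qquad \mathbb EJ^B=\lambda(1-r_0)/r_0 .$$

*For $\mu_{\beta,\phi}$ with $p\phi^\alpha=1$, we have $\lambda=\sqrt p\,\sin(\pi\beta)/(\pi\beta)$.*

Following Yang, Li and Zhang (2024), call date $t$ a *$k$-th cumulative bubble* if $s_{t-k}=0$ and $s_{t-k+1}=\dots=s_t=1$.

**Proposition 4.** *Consider Model I under the conditions of Theorem 4. Let $t=t_n\in[m,n]$ and $k=k_n\le m/2$. Given that $t$ is a $k$-th cumulative bubble, the probability that the backward rule tags $t$ tends to one if $\phi^{2k}/v(m)\to\infty$, and to zero if $\phi^{2k}/v(m)\to0$.*

For $\alpha<2$ these conditions read $mp^k\to0$ and $mp^k\to\infty$. The age needed for tagging is thus $\log m/\log(1/p)$, up to a bounded term. This does not involve $\phi$: faster growth enlarges the current bubble and the earlier collapses that mask it in the same proportion.

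## 6 A Numerical Example

For the monthly Hang Seng Index, Yang, Li and Zhang (2024) estimate $\phi=1.026$ and $p=0.977$. These values give $\alpha\approx0.907$ and $\lambda\approx0.687$. With normal innovations, Proposition 1 gives $\log\rho<10^{-80}$.

Take $r_0=0.1$. In the limit, SADF finds no bubble with probability at least $0.1$. The limiting numbers of cycles tagged by the forward and backward rules have means $1.58$ and $6.18$. At $r_0=0.01$ the means are $3.16$ and $68.0$. For so small an $r_0$, GSADF almost always rejects, and its practical limitation is the bounded number of tags. These figures describe long samples from the fitted model; the original 373 observations are expected to contain only about nine collapses.

## 7 Conclusions

Under recurrent collapse, a recursive Dickey–Fuller test compares the current bubble with the quadratic variation left by earlier ones. This comparison gives the limiting power of SADF and GSADF, shows that both are inconsistent with the usual windows, and identifies the windows that make GSADF consistent.

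Three questions remain open. We have no series like (4) for GSADF, whose limiting power is given only as a Poisson probability. Theorem 5 leaves a logarithmic gap, and its bound on the critical value uses Gaussian increments. Finally, collapse probabilities that depend on a longer history require an extension of Theorem 1.

## Appendix A. Technical Proofs

The letters $c$ and $C$ denote positive constants. We write $X_n\succeq b_n$ if $\lim_{\eta\downarrow0}\liminf_n\mathbb P(X_n\ge\eta b_n)=1$. "With high probability" means with probability tending to one. A *window* is an interval $(l,t]\subset(0,n]$ with $t-l\ge m$. The statistics are invariant under shifts, so we may take $f_0=0$ when computing them.

For a window, let $\bar x$ be the mean of $x_l,\dots,x_{t-1}$. With sums over $l<j\le t$, put

$$U=\sum(x_{j-1}-\bar x)\Delta x_j,\qquad D=\sum(x_{j-1}-\bar x)^2,\qquad V=\sum(\Delta x_j)^2 .$$

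The statistic $\mathrm{DF}_{l,t}$ has the sign of $U$. Telescoping, and bounding the residual sum of squares by $V$, give

$$2U=(x_t-\bar x)^2-(x_l-\bar x)^2-V,\qquad |\mathrm{DF}_{l,t}|\ge|U|\sqrt{\frac{m-2}{DV}}.\tag{5}$$

For a cycle, put $T=G+Q$, $H=\sum_{k=0}^Kz_k^2$ and $Q^\circ=\sum_{k=1}^K(\Delta z_k)^2$. Then $T\le5H$.

### A.1 Proof of Theorem 1

We prove the following lemma at the same time.

**Lemma 1.** *In Model I, with any $\alpha$, and in Model III, $\tau$ has an exponential tail, and for $x\ge1$,*

$$\mathbb P(H>x)\le Cx^{-\beta},\qquad\mathbb P(G>x)\ge cx^{-\beta}.$$

*In Model I, the lower bound also holds for $Q^\circ$ and $z_K^2$, and $Z>0$ a.s.*

By truncation, the lemma implies that the sum of $H$ over $m$ cycles is $O_p(v(m))$, and hence so is $\sum_{t=0}^my_t^2$.

**Models I and II.** Write $G^{(k)},Q^{(k)},\dots$ for the cycle functionals when $K=k$. Since $\mathbb P(K\ge k)=\phi^{-\alpha k}$,

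$$\mathbb P(\phi^K>x)\le x^{-\alpha}\ \ (x>0),\qquad\mathbb P(\phi^K>x)\ge px^{-\alpha}\ \ (x\ge1).\tag{6}$$

We have $\big||z_k|-\phi|z_{k-1}|\big|\le|\varepsilon_k|$. Hence $W_k=\phi^{-k}|z_k|$ converges a.s., and $W^*=\sup_kW_k\le\sum_j\phi^{-j}|\varepsilon_j|$.

For centered normal innovations, $W_k$ is the modulus of a Gaussian martingale. This is clear for the linear recursion. For (1), set $w_0=\varepsilon_0$ and $w_k=\phi w_{k-1}+\operatorname{sgn}(w_{k-1})\varepsilon_k$. Then $|w_k|=|z_k|$, and the signed innovations are again i.i.d. normal. In Model II it follows that $Z$ is the modulus of a standard normal variable, and Doob's inequality gives $\mathbb EW^{*2}\le4\sigma^2$.

Under (1), the negative part of $z_j$ is at most $|\varepsilon_j|$. So both recursions satisfy $|\Delta z_j|\le(\phi-1)|z_{j-1}|+2|\varepsilon_{j-1}|+|\varepsilon_j|$, and

$$\sum_{j\le k}(\Delta z_j)^2\le C\Big\{(\phi-1)W^{*2}\phi^{2k}+\sum_{j=0}^k\varepsilon_j^2\Big\}.\tag{7}$$

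Therefore $T^{(k)}\le\sigma^2Y\phi^{2k}$, where $Y=C\sigma^{-2}(W^{*2}+\sum_j\phi^{-2j}\varepsilon_j^2)$ is independent of $K$ and has bounded mean. Conditioning on $Y$ and using (6) proves (2).

In Model I, choose $L$ with $\mathbb P(\sum_{j\ge1}\phi^{-j}|\varepsilon_j|<L)\ge1/2$. For every $k$,

$$\mathbb P(Z>0\mid\varepsilon_0,\dots,\varepsilon_k)\ge\tfrac12\inf_x\mathbb P(|x+\varepsilon_1|>L)>0.$$

Lévy's zero–one law gives $Z>0$ a.s. Hence $z_k/z_{k-1}\to\phi$, and summing geometric series gives, a.s.,

$$\frac{(g_k,\ G^{(k)},\ Q^{(k)},\ Q^{\circ(k)})}{\sigma^2\phi^{2k}}\to\frac{Z^2}{1+\phi}\,(2,\ 2,\ 2\phi,\ \phi-1).\tag{8}$$

With (6), this proves the lower bounds of Lemma 1. The upper bound follows from $H^{(k)}\le\sigma^2W^{*2}\phi^{2k}$ and $\mathbb EW^{*\alpha}<\infty$.

In Model II, let $k=k_n$ satisfy $\phi^k\to\infty$. The right side of (7) is then $o_p(\sigma^2\phi^{2k})$. Doob's inequality gives $\sup_{j\ge k/2}|W_j-\sigma Z|=o_p(\sigma)$, and $\max_{j<k/2}|z_j|\le\phi^{k/2}W^*$. Thus

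$$\sigma^{-2}\phi^{-2k}(G^{(k)},Q^{(k)})=Z^2(1,1)+o_p(1).\tag{9}$$

Let $\Phi$ be continuous with compact support in $[0,\infty)^2\setminus\{0\}$, and put $v_k=\phi^kN^{-1/\alpha}$. Then

$$N\,\mathbb E\Phi\big(a_n^{-2}(G,Q)\big)=\sum_{k\ge0}(1-p)v_k^{-\alpha}\,\mathbb E\Phi\big(v_k^2\sigma^{-2}\phi^{-2k}(G^{(k)},Q^{(k)})\big).$$

The last expectation is at most $C\min(v_k^2,1)$ in modulus. As $0<\alpha<2$, the terms with $v_k\notin[\eta,1/\eta]$ are uniformly negligible when $\eta\downarrow0$. For the other terms, (8) proves (i). In Model II, $1-p\sim\alpha\log\phi$. By (9), the sum is asymptotically a Riemann sum for $\int_0^\infty\mathbb E\Phi(v^2Z^2,v^2Z^2)\,\alpha v^{-\alpha-1}dv$, which proves (ii).

**Model III.** Within a cycle, $z_j\ge z_0\prod_{i=1}^jRu_i$. The logarithm of this bound is a Gaussian random walk with positive drift. If $K\ge2k$, then either $z_j\le b$ for some $k\le j<2k$, or the corresponding $k$ values of $s$ all equal one. So $\tau$ has an exponential tail. The stationary law $\nu$ satisfies the cycle formula $\mathbb E\sum_{k=0}^K\psi(z_k)=\mathbb E\tau\int\psi\,d\nu$.

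Put $M_t=Ru_t/p$ and $A=s_1M_1$. Then $\mathbb EA^\alpha=1$, $0<\mathbb E(A^\alpha\log A)<\infty$, and $\log A$ is nonarithmetic given $A>0$. Under these conditions, the implicit renewal theorem (Goldie, 1991, Theorem 2.3 and Corollary 2.4) states that if $\mathbb E|y_1^\alpha-(Ay_0)^\alpha|<\infty$, then

$$x^\alpha\nu(x,\infty)\to C_+=\frac{\mathbb E\{y_1^\alpha-(Ay_0)^\alpha\}}{\alpha\,\mathbb E(A^\alpha\log A)}.$$

The integrability condition holds because $|y_1-Ay_0|\le Cu_1$ and $\alpha<1$.

We check that $C_+>0$ by conditioning the numerator on $y_0=y$. For $y\le b$ we obtain $(p^{\alpha-1}-1)y^\alpha>0$. For $y>b$ we obtain $\mathbb Eu_1^\alpha$ times

$$(1-p)\zeta^\alpha+p\{Ry/p-\zeta(1-p)/p\}^\alpha-p(Ry/p)^\alpha\ge(1-p)(1-\alpha)\zeta^\alpha>0.$$

The inequality follows from concavity, since the quantity in braces exceeds $\zeta$.

We pass from $\nu$ to the whole cycle by telescoping, as in the cluster calculations of Mikosch and Wintenberger (2014). Regard a cycle as $\mathbf z=(z_K,\dots,z_0,0,\dots)\in\ell^1$. Let $\Phi$ be bounded and Lipschitz on $\ell^1$, and zero near the origin. Delete $z_0,z_1,\dots,z_K$ one at a time. The Markov property and the cycle formula give

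$$\mathbb E\Phi(\mathbf z/a)=\mathbb E\tau\int\Delta_a(y)\,\nu(dy),$$

where

$$\Delta_a(y)=\mathbb E\big[\Phi\{(z_K,\dots,z_0)/a\}-\Phi\{(z_K,\dots,z_1)/a\}\mid z_0=y\big].$$

Here $|\Delta_a(y)|\le C\min(y/a,1)$. Let $P_k=M_1\cdots M_k$. If $a\to\infty$ and $y/a\to v>0$, then a.s., for large $a$, the path stays above $b$ until the first zero of $s$. Hence $\Delta_a(y)$ converges to

$$\Delta(v)=(1-p)\sum_{k\ge0}p^k\,\mathbb E\big[\Phi\{v(P_k,\dots,P_1,1)\}-\Phi\{v(P_k,\dots,P_1)\}\big].$$

Since $\alpha<1$ and $\nu(x,\infty)\le Cx^{-\alpha}$, the bound on $\Delta_a$ makes small and large values of $y/a$ uniformly negligible. Thus

$$a^\alpha\,\mathbb E\Phi(\mathbf z/a)\to C_+\mathbb E\tau\int_0^\infty\Delta(v)\,\alpha v^{-\alpha-1}dv.$$

In the $k$-th term, take $vP_k$ as the new variable. The resulting weight $p^kP_k^\alpha$ changes the law of each $M_j$ into that of $M_j^*$. Let $\Theta=(1,1/M_1^*,1/(M_1^*M_2^*),\dots)$, and let $\Theta^{(k)}$ keep its first $k+1$ entries. The $k$-th term becomes $(1-p)(I_k-I_{k-1})$, where

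$$I_k=\int_0^\infty\mathbb E\Phi(v\Theta^{(k)})\,\alpha v^{-\alpha-1}dv,\qquad I_{-1}=0.$$

As $\mathbb E\|\Theta\|_1^\alpha\le\sum_kp^k<\infty$, dominated convergence gives

$$a^\alpha\,\mathbb E\Phi(\mathbf z/a)\to(1-p)C_+\mathbb E\tau\int_0^\infty\mathbb E\Phi(v\Theta)\,\alpha v^{-\alpha-1}dv.$$

Bounded Lipschitz functions determine weak convergence of finite measures. After multiplication by a Lipschitz cutoff, the limit therefore extends to all bounded continuous $\Phi$ that vanish near the origin. The maps $G$, $Q$ and $H$ are continuous on $\ell^1$ and homogeneous of degree two. This proves (2), (iii) and the upper bound of Lemma 1.

Finally, $Q^*\ge1$. With $M_2^*,M_3^*,\dots$ fixed, the last value of $g_k$ on the limiting path is $2/M_1^*+O((M_1^*)^{-2})$ as $M_1^*\to\infty$. Hence $\mathbb P(G^*>0)>0$, which gives the lower bound of Lemma 1. The last sentence of the theorem now follows from the formulas for $\mu$. $\square$

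### A.2 Proof of Theorem 2

**Step 1: the cycles.** Let $t_i$ be the first date of cycle $i$. We have $\mathbb E\tau^2\le C(\mathbb E\tau)^2$ and $N\to\infty$. Kolmogorov's inequality and a union bound give

$$\max_{0\le i\le2N}|t_i/n-i/N|=o_p(1),\qquad\max_{0\le i\le2N}\tau_i=o_p(n).$$

Here we used $\tau_0=o_p(n)$, and we shall also use $T_0=o_p(a_n^2)$. Both are immediate in Models I and III. In Model II, the value of $K$ for cycle $0$ is a sum of two geometric variables, so $\tau_0=O_p(\mathbb E\tau)$ and $T_0=O_p(\sigma^2)$.

By (2), $N\,\mathbb E(T;T\le\eta a_n^2)\le C\eta^{1-\beta}a_n^2$. So $\sum_{i\le2N}T_i=O_p(a_n^2)$, and small cycles contribute negligibly as $\eta\downarrow0$.

For i.i.d. rows, (3) implies that the points $(i/N,G_i/a_n^2,Q_i/a_n^2)$ converge in law to the Poisson process with intensity $dr\times\mu$ (Resnick, 1987, Proposition 3.21). On $r\le3/2$ we may replace $i/N$ by $t_i/n$. The bound on small cycles gives joint convergence of $a_n^{-2}\sum_{i\ge1,\,t_i\le nr}Q_i$ to $S(r)$.

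**Step 2: the statistics.** We have

$$\sum_{t\le n}x_t^2\le2\max_i\tau_i\sum_iT_i+2(n+1)\max_tf_t^2=o_p(na_n^2).$$

Uniformly over windows, therefore, $\bar x=o_p(a_n)$ and $D=o_p(na_n^2)$. Also $V=O_p(a_n^2)$. By (5), there is a $\xi_n=o_p(1)$ such that all windows satisfy

$$|\mathrm{DF}_{l,t}|\ge(1+|c_n|)\,|U|/(a_n^2\xi_n).\tag{10}$$

By (5) and Assumption 1, uniformly,

$$2U=y_t^2-y_l^2-\sum_{l<j\le t}(\Delta y_j)^2+o_p(a_n^2).$$

At a collapse date $j$, replace $(\Delta y_j)^2$ by $y_{j-1}^2+y_j^2$. Since $\mathbb Ez_0^2\le C$, the Cauchy–Schwarz inequality bounds the total error by $O_p(a_n\sqrt N)=o_p(a_n^2)$.

Let $l$ lie in cycle $i'$, and let $t$ have position $k$ in cycle $i$. With high probability $i'<i$ for all windows. Then, uniformly,

$$2U=g_k-\sum_{i'<j<i}Q_j-E_l+o_p(a_n^2),\qquad0\le E_l\le2T_{i'}.\tag{11}$$

Here $g_k$ refers to cycle $i$, and $E_l$ is $y_l^2$ plus the part of $Q_{i'}$ accrued after $l$.

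**Step 3: the limit.** By Skorokhod's representation, suppose that the convergence in Step 1 and the $o_p$ statements above hold a.s.

Since $\mu(q>0)=\infty$, the process $S$ is strictly increasing and its increments have no atoms (Sato, 1999, Theorem 27.4). By the Mecke formula, a.s. no point gives equality in the definitions of $J^F$ and $J^B$. Also, a.s. no point lies at $r_0$ or $1$, and no two points lie at distance $r_0$.

Let $3\eta=\inf_{0\le r\le1}\{S(r+r_0/2)-S(r)\}>0$. For large $n$, the sum in (11) exceeds $2\eta a_n^2$ in every window. By (10), a cycle with $G_i\le\eta a_n^2$ is then not tagged.

The remaining cycles correspond to finitely many Poisson points $(r,g,q)$. If $r<r_0$, the cycle ends before $m$. If $r_0<r<1$, it lies in $[m,n]$. Taking maxima over dates $t$ in that cycle, (11) gives

$$\max_t\frac{2U_{0,t}}{a_n^2}\to g-S(r-),\qquad\max_t\max_{l\le t-m}\frac{2U_{l,t}}{a_n^2}\to g-S(r-)+S(r-r_0).$$

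For the second limit, the upper bound uses $E_l\ge0$. The lower bound uses $l=t-m$, for which $T_{i'}=o(a_n^2)$ because no point lies at $r-r_0$. Both limits are nonzero. By (10), the cycle is eventually tagged if and only if the relevant limit is positive. This proves the convergence in law.

**Step 4: the bounds.** Every subsequence has a further subsequence satisfying (3), and $\mathrm{SADF}\le\mathrm{GSADF}$. So it suffices to treat each limit $\mu$. The Mecke formula gives

$$\mathbb EJ^F=\int_{r_0}^1\mathbb E\,\mu\{g>S(r)\}\,dr>0.\tag{12}$$

Next choose $\eta,L>0$ with $\mu(q>\eta,\,g\le L)>0$. Divide $[0,1]$ into finitely many intervals shorter than $r_0/3$. With positive probability, no point in $[0,1]$ has $g>L$, while each interval holds more than $L/\eta$ points with $q>\eta$ and $g\le L$. On this event $J^B=0$.

In Models I and II, $g\le q$. Choose a point in $[0,1]$ with the largest $q$, breaking ties at random. Its location is uniform. If it precedes $r_0$, then $J^F=0$. $\square$

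### A.3 Proofs of Theorem 3 and Proposition 3

Rescale $\mu$ so that $\mu(q>x)=x^{-\beta}/\Gamma(1-\beta)$. Then $\mu(g>1)=\lambda\Gamma(1+\beta)$, and $S$ is the standard $\beta$-stable subordinator. Its negative moments are

$$\mathbb ES(r)^{-k\beta}=r^{-k}\,k!/\Gamma(1+k\beta).$$

Thus $\mathbb E\,\mu\{g>S(r)\}=\lambda/r$. Formula (12) gives $\mathbb EJ^F$. The same formula with $S(r_0)$ in place of $S(r)$ gives $\mathbb EJ^B$. Since $\phi^{-\beta}=\sqrt p$, Proposition 3 follows.

For (4) we use a moment recursion of the kind known for exponential functionals of subordinators (Bertoin and Yor, 2001; Patie and Savov, 2012). Define the Bernstein function

$$\Psi(s)=\mu(g>1)+\int_{g\le1}\{1-(1+q)^{-s}\}\,d\mu,$$

and put $\psi_k=\Psi(k\beta)$. Integration by parts gives $\int\{1-(1+q)^{-s}\}d\mu=\Gamma(s+\beta)/\Gamma(s)$. Hence

$$\psi_0=\lambda\Gamma(1+\beta),\qquad\psi_k=d_k\,\Gamma((k+1)\beta)/\Gamma(k\beta)\quad(k\ge1).$$

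Note that $d_k\to1$ and $\psi_k=O(k^\beta)$.

Fix $x>0$. Let $\chi$ be the first $r_i$ with $g_i>x+S(r_i-)$, and put $F_k(r)=\mathbb E[\{x+S(r)\}^{-k\beta};\,\chi>r]$. The compensation formula and homogeneity give

$$F_k(r)=x^{-k\beta}-\psi_k\int_0^rF_{k+1}(s)\,ds.$$

After $j$ iterations the remainder is at most $\psi_0\cdots\psi_{j-1}(rx^{-\beta})^j/j!$, which tends to zero. Therefore

$$F_0(r)=\sum_{k\ge0}\psi_0\cdots\psi_{k-1}\frac{(-rx^{-\beta})^k}{k!}.$$

For a Bernstein function with $\Psi(0)>0$, the products $\Psi(0)\Psi(\beta)\cdots\Psi((k-1)\beta)$ are the moments of a nonnegative random variable $\Xi$ (Berg, 2007, Theorem 1.1). The series converges absolutely, so $F_0(r)=\mathbb E\exp(-rx^{-\beta}\Xi)$.

Take $\Xi$ independent of $S$, and put $X=S(1)^{-\beta}\Xi$. The Markov property at $r_0$ and scaling give

$$\Pi(r_0)=1-\mathbb Ee^{-sX},\qquad s=(1-r_0)/r_0.$$

For $k\ge1$,

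$$\frac{\mathbb EX^k}{k!}=\frac{\psi_0\cdots\psi_{k-1}}{\Gamma(1+k\beta)}=\frac\lambda k\,d_1\cdots d_{k-1}.$$

Since $d_k\to1$, the transform $\mathbb Ee^{-sX}$ is analytic for $\operatorname{Re}s>-1$.

Write $s=w/(1-w)$ with $w=1-r_0$. This map sends the unit disc onto $\operatorname{Re}s>-1/2$. So the Taylor series of $\Pi$ in $w$ converges for all $|w|<1$. Near $w=0$, substitute $s^k=\sum_{j\ge k}\binom{j-1}{k-1}w^j$ into the moment series, and use $\binom{j-1}{k-1}/k=\binom jk/j$. This gives (4).

Finally, take $\lfloor1/(2r_0)\rfloor$ disjoint intervals of length $2r_0$ in $[0,1]$. For each, consider the event that some point in its second half has $g$ larger than the sum of the earlier marks $q$ in the interval. These events are independent. Each implies $J^B\ge1$, and each has probability $\Pi(1/2)$ by scaling. $\square$

### A.4 Proof of Proposition 1

The function $\Lambda(x)=x^\beta\mu(q>x)$ satisfies $\Lambda(\phi^2x)=\Lambda(x)$, and changing $\omega$ only rescales its argument. Put $\rho=(\sup\Lambda/\inf\Lambda)^{1/\beta}$. Monotonicity of $\mu(q>x)$ gives $\rho\le\phi^2$.

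Generate the marks on $[0,1]$ by inverting $\mu(q>\cdot)$ at the arrival times $\gamma_i$ of a unit Poisson process, and give them i.i.d. uniform locations. Then

$$(\inf\Lambda/\gamma_i)^{1/\beta}\le q_i\le(\sup\Lambda/\gamma_i)^{1/\beta}.$$

So the condition $q_i>\phi\sum_jq_j$ implies $\gamma_i^{-1/\beta}>(\phi/\rho)\sum_j\gamma_j^{-1/\beta}$, and it follows from the same inequality with $\phi\rho$. This proves the stochastic bounds.

For normal innovations, put $L=\log\phi$ and $\vartheta_j=2\pi j/L$. The function $v\mapsto\Lambda(e^{2v})$ is continuous with period $L$. Unfolding the sum in Theorem 1(i) shows that its $j$-th Fourier coefficient, divided by its mean, has modulus

$$\frac{\alpha}{|\alpha+\mathrm i\vartheta_j|}\frac{|\mathbb EZ^{\alpha+\mathrm i\vartheta_j}|}{\mathbb EZ^\alpha}=\frac{\alpha}{|\alpha+\mathrm i\vartheta_j|}\frac{|\Gamma((1+\alpha+\mathrm i\vartheta_j)/2)|}{\Gamma((1+\alpha)/2)}.$$

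The ratio $|\Gamma(x+\mathrm iy)|/\Gamma(x)$ increases in $x>0$. At $x=3/2$ its square is $(1+4y^2)/\cosh\pi y$. The relative deviation of $\Lambda$ from its mean is therefore at most

$$\eta=2\sqrt2\,\alpha\sum_{j\ge1}(1+\vartheta_j^{-2})^{1/2}e^{-\pi^2j/(2L)}\le2.9\,\alpha e^{-\pi^2/(2L)}<0.005$$

for $\phi\le2$. Hence $\log\rho\le4\eta/\{\alpha(1-\eta)\}\le12e^{-\pi^2/(2L)}$. $\square$

### A.5 Proof of Proposition 2

Let $\mathbf M$ be the centered Gram matrix of $(x_{j-1},\dots,x_{j-d-1})'$ in a window. Let $\mathbf b$ be the centered cross product of this vector with $x_j$. The augmented statistic is

$$\frac{\mathbf 1'\mathbf M^{-1}\mathbf b-1}{\widehat\sigma\,(\mathbf 1'\mathbf M^{-1}\mathbf 1)^{1/2}},\qquad\widehat\sigma^2=O_p(a_n^2/n).$$

All bounds below are uniform over windows.

By Lemma 1, $\sum y_j^2=O_p(a_n^2)$. Moreover,

$$\sum|y_j|\le CnL+\#\{j:|y_j|>L\}^{1/2}\Big(\sum y_j^2\Big)^{1/2}.$$

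Letting $L\to\infty$ slowly gives $\sum|y_j|=o_p(a_n\sqrt n)$. Thus neither centering nor $f$ changes $\mathbf M$ or $\mathbf b$ by more than $o_p(a_n^2)$.

Fix $h\ge1$, and put $\bar\varepsilon_j=\sum_{i=j-h}^j|\varepsilon_i|$. If $s_{j-h+1}=\dots=s_j=1$, then $|y_j-\phi^hy_{j-h}|\le C\bar\varepsilon_j$. Otherwise $|y_j|\le C\bar\varepsilon_j$. Hence

$$\sum_j|y_j|\,|y_{j-h}-\phi^{-h}y_j|\le C\sum_j(|y_j|+|y_{j-h}|)\bar\varepsilon_j=O_p(a_n\sqrt n)=o_p(a_n^2).$$

Put $\mathbf e=(1,\phi^{-1},\dots,\phi^{-d})'$. Up to $o_p(a_n^2)$, the first column of $\mathbf M$ is then $M_{11}\mathbf e$, and $\mathbf b=b_1\mathbf e$.

Divide the sample into a bounded number of blocks of length about $m/4$. By Lemma 1, each block contains a cycle with $|z_K|\succeq a_n$. Divide the $d+1$ regressor vectors that contain this $z_K$ by $z_K$. Since $\max_j|\varepsilon_j|=o_p(a_n)$, they converge to the rows of a fixed triangular matrix with unit diagonal. Every window contains such a set of vectors, so the least eigenvalue of $\mathbf M$ is $\succeq a_n^2$.

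It follows that $\mathbf M^{-1}\mathbf b=(b_1/M_{11},0,\dots,0)'+o_p(1)$. The numerator of the statistic is therefore $U/D+o_p(1)$, where $D=O_p(a_n^2)$. Its denominator is $O_p(n^{-1/2})$. So the statistic diverges, with the sign of $U$, wherever $|U|/a_n^2$ stays away from zero. This is the only property of (10) used in Step 3 of A.2. $\square$

### A.6 Proof of Theorem 4

Put $b_n=n^{1/\beta}$. By Lemma 1, $\max_{i\le2n}\tau_i=O_p(\log n)=o_p(m)$.

**Sufficiency.** Suppose $v(m)=o(b_n)$, so that $m=o(n)$. With high probability, cycles $m<i\le N/2$ lie in $[m,n]$. Fix $\eta>0$. For large $n$, one of them has $G_i>\eta b_n$ with probability at least $1-\exp(-c\eta^{-\beta})$. Take the first such cycle, and let $t$ be the date at which it attains $G_i$.

For any $\eta'>0$, independence and a union bound give

$$\mathbb P\Big(\exists\,i\in(m,N/2]:\ G_i>\eta b_n,\ \sum_{j=i-m}^{i-1}H_j>\eta'b_n\Big)\le C\eta^{-\beta}\,\mathbb P\Big(\sum_{j=1}^mH_j>\eta'b_n\Big)\to0.$$

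Thus $y_{t-m},\dots,y_t$ consists of values whose sum of squares is $o_p(b_n)$, followed by the initial part of cycle $i$. Also $H_i\le\max_{j\le n}H_j=O_p(b_n)$, so $\bar y^2=O_p(b_n/m)$. By (5), the window $(t-m,t]$ satisfies

$$2U=G_i+o_p(b_n),\qquad D+V=O_p(b_n).\tag{13}$$

Since $\eta$ is arbitrary, $\mathrm{GSADF}\succeq\sqrt m$, and the test is consistent.

**Necessity.** Suppose $m\ge\eta m_n^*$ along a subsequence, where $0<\eta<1$. If $\alpha<2$, reducing the minimum window to $\lceil\eta n\rceil$ and the critical value to zero can only raise the power. Theorem 2 then shows inconsistency.

Let $\alpha\ge2$, so that $m\ge n^c$. Put $k=\lfloor m/(4\mathbb E\tau)\rfloor$. By Chernoff's bound, with high probability every window contains $k$ consecutive complete cycles. Lemma 1 gives

$$\mathbb E\min(Q^\circ,m^{1/4})\ge c\,v(m)/m.$$

By Hoeffding's inequality, the sum of $k$ such truncated variables falls below half its mean with probability at most $\exp(-c\sqrt m)$. A union bound shows that, with high probability, $V\ge c_1v(m)$ in all windows, for some $c_1>0$.

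By (5), $2U\le4\max_ty_t^2-V$. So all the statistics are negative if, in addition, $\max_{0\le i\le n}H_i\le c_1v(m)/5$. The test therefore accepts with probability at least

$$\{1-Cv(m)^{-\beta}\}^n-o(1).$$

This is bounded away from zero, and it tends to one if $m/m_n^*\to\infty$. $\square$

### A.7 Proof of Theorem 5

By Lemma 1, $\delta_n^2\sum_{t\le n}y_t^2=O_p(h_n^2)$.

(i) Given $y$, the vector $(x_0,\Delta x_1,\dots,\Delta x_n)$ is a standard normal vector shifted by a vector of norm $O_p(h_n)$. Its total variation distance from the null law therefore tends to zero.

(ii) We first bound the statistic under the null, by the method of mixtures (de la Peña, Lai and Shao, 2009). In a window, put $\mathbf w_j=(1,f_{j-1})'$, $\mathbf b=\sum\mathbf w_je_j$ and $\mathbf M=\sum\mathbf w_j\mathbf w_j'$. Integrating $\mathbb E\exp(\theta'\mathbf b-\theta'\mathbf M\theta/2)=1$ over $\theta\sim\mathcal N(0,n^2\mathbf I)$ gives

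$$\mathbb E\Big[\det(\mathbf I+n^2\mathbf M)^{-1/2}\exp\big\{\tfrac12\mathbf b'(\mathbf M+n^{-2}\mathbf I)^{-1}\mathbf b\big\}\Big]=1.$$

Apply Markov's inequality at level $n^3$ to each of the at most $n^2$ windows. With high probability, $\max_t|f_t|\le n$ and the quadratic form is at most $C\log n$ in all windows. For $\mathbf c=(-\bar f,1)'$ we have $U=\mathbf c'\mathbf b$ and $D=\mathbf c'\mathbf M\mathbf c$. The Cauchy–Schwarz inequality gives $U^2\le C(D+2)\log n$.

Since $m/\log n\to\infty$, chi-square tail bounds show that with high probability all windows satisfy

$$\sum(e_j-\bar e)^2\ge(t-l)/2,\qquad D\ge\tfrac14\sum_{l<j<t}e_j^2\ge2.$$

Then $U^2/D\le C\log n$, and the residual sum of squares $\sum(e_j-\bar e)^2-U^2/D$ is at least $(t-l)/4$. So $\mathrm{GSADF}\le C\sqrt{\log n}$ with high probability, which bounds the critical value.

Under the alternative, use the window in (13). It depends only on $y$. On it, the range of $f$ is therefore $O_p(\sqrt m)$, and the quadratic variation of $f$ is $O_p(m)$. As $m=o(h_n^2)$, (5) and (13) give

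$$2U=\delta_n^2G_i+o_p(h_n^2),\qquad V=O_p(h_n^2),\qquad D=O_p(h_n^2+m^2).$$

Hence $\mathrm{GSADF}\succeq\min(\sqrt m,\,h_n/\sqrt m)$, which is of larger order than $\sqrt{\log n}$.

(iii) Here $\delta_n^2\sum y_t^2=o_p(n)$. By (5), adding the bubble changes $U/n$, $V/n$, $D/n^2$ and $(x_t-x_l)/\sqrt n$ by $o_p(1)$, uniformly over windows. For $f$ alone, these quantities are uniformly $O_p(1)$, and $\min D\succeq n^2$ by Donsker's theorem. In both cases the residual variance

$$\{V-(x_t-x_l)^2/(t-l)-U^2/D\}/(t-l-2)$$

tends uniformly to one in probability. The claim follows. $\square$

### A.8 Proof of Proposition 4

Under the conditioning, $(y_{t-k},\dots,y_t)$ has the law of $(z_0,\dots,z_k)$. The innovations and the path before $t-k$ keep their unconditional laws.

Suppose $\phi^{2k}/v(m)\to\infty$. The values $y_{t-m},\dots,y_{t-k-1}$ have sum of squares $O_p(v(m))=o_p(\phi^{2k})$. By (5) and (8), the window $(t-m,t]$ has

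$$2U=g_k+o_p(\phi^{2k})\succeq\phi^{2k},\qquad D+V=O_p(\phi^{2k}).$$

Hence $\mathrm{BSADF}_t\succeq\sqrt m$.

Suppose instead that $\phi^{2k}/v(m)\to0$. With high probability, the dates from $t-m$ to $t-k-1$ contain at least $cm$ complete cycles. The sum of their values of $Q^\circ$ is $\succeq v(m)$. For $\beta<1$ this follows from Lemma 1 by taking the largest term, and for $\beta\ge1$ from the Hoeffding bound in A.6. Thus $\min_{l\le t-m}V_{l,t}\succeq v(m)$.

Both recursions satisfy $|\Delta y_j-\varepsilon_j|\ge\min(\phi-1,1)|y_{j-1}|$. Uniformly in $l\le t-m$, therefore,

$$\bar y^2\le\frac{C}{t-l}\Big(V+\sum_{l<j\le t}\varepsilon_j^2\Big)\le\frac{CV}m+O_p(1).$$

By (5), $2U\le2y_t^2+2\bar y^2-V\le O_p(\phi^{2k})-V/2$ for large $m$. With high probability this is negative for all $l\le t-m$, so $t$ is not tagged. $\square$
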